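# An Arrow–Pratt Condition Decides When Dirichlet Process Robust Optimization Certifies the True Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth ambiguity criterion of Bariletto and Ho averages a transformation $\phi$ of the risk over a Dirichlet process posterior. We ask which transformations and priors make the value of this criterion a frequentist certificate, in the sense that $\phi(\text{true risk})$ divided by the criterion has expectation at most one under every data distribution. For bounded losses and any concentration parameter $\alpha\ge1$, we give a complete answer. The prior must be centered at the worst loss, and the relative Arrow–Pratt coefficient of $\log\phi$ must not exceed $\alpha$. The same condition is equivalent to a PAC-Bayes bound that holds at all sample sizes simultaneously, with no correction term. The proof rests on a new leave-one-out inequality for Dirichlet averages. For $\phi(t)=e^{t/\beta}$, we deduce that the largest amount by which the certainty equivalent ever understates the risk has mean at most $\beta$, with asymptotic equality as $\beta\to0$ for every nondegenerate loss. Finally, no certificate of the same kind, even one tailored to the true distribution, is smaller on average by more than $(2+\log n)/n$. This order cannot be improved.

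## 1 Introduction

Many learning and decision problems ask for a minimizer of the risk
$$\mathcal R_{p_*}(\theta):=\mathbb E_{\xi\sim p_*}[h(\theta,\xi)],\qquad\theta\in\Theta,$$
when $p_*$ is known only through iid observations $\xi_1,\xi_2,\dots$. We take the loss $h$ to be jointly measurable and bounded, and scale it to have values in $[0,1]$. Bariletto and Ho (2024) proposed to minimize
$$V_n(\theta):=\int\phi(\mathcal R_p(\theta))\,Q_n(\mathrm dp).\tag{1}$$
Here $Q_n$ is the posterior, after $n$ observations, of a Dirichlet process (DP) with concentration $\alpha$ and center $p_0$ (Ferguson, 1973). The function $\phi$ expresses an attitude toward ambiguity, as in Klibanoff et al. (2005).

In min-max distributionally robust optimization (DRO), the robust value also serves as an upper confidence bound on the true risk. For Kullback–Leibler ambiguity sets, it is asymptotically the least conservative such bound (Van Parys et al., 2021; Van Parys and Zwart, 2025). Work on (1) has taken other directions. Bariletto and Ho (2024) treat the curvature of $\phi$ as an error term, so their finite-sample bound for exponential $\phi$ with scale $\beta$ is uninformative once $\beta\le1$. Bariletto et al. (2025) extend the criterion to hierarchical priors. Denti and Pomatto (2026) give it a behavioral foundation and identify its limiting cases.

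**Contribution.** We determine when the value of (1) is itself a certificate for the true risk. There are three main results.

1. Theorem 3.2 characterizes the valid transformations and priors for every $\alpha\ge1$. It also shows that validity for a single decision and Bernoulli losses already implies a bound over all sample sizes and all data-dependent randomized decisions.
2. Theorem 4.2 identifies the scale $\beta$ of the exponential criterion as its expected largest optimism.
3. Theorem 4.3 shows that this criterion is nearly the smallest certificate of its kind, at every distribution and every finite $n$.

Section 2 defines validity and reviews related work. Section 3 gives the characterization, Section 4 treats the exponential criterion, and Section 5 concludes. Proofs are in Appendix A.

## 2 Ambiguity Aversion and Risk Certificates

Throughout, $\phi:[0,1]\to[0,\infty)$ is continuous and strictly increasing. Convexity is not assumed. We write $\mathbb E$ for expectation over the data and $\mathsf E$ for expectation over the posterior.

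### 2.1 The Criterion as a Function of the Losses

Fix $\theta$, let $x_i=h(\theta,\xi_i)$, and let $\nu$ be the law of $h(\theta,\xi)$ under $p_0$. The image of a DP under a measurable map is a DP. Hence (1) equals
$$V(x_1,\dots,x_n):=\mathsf E\,\phi(M),$$
where $M$ is the mean of a DP with parameter measure $\alpha\nu+\sum_i\delta_{x_i}$. We call $(\phi,\alpha,\nu)$ a *specification*. It defines a criterion $V_n(\theta)=V(h(\theta,\xi_1),\dots,h(\theta,\xi_n))$ for any loss $h$.

The choice $\nu=\delta_1$ places the prior mass at the worst loss. It gives the largest value of (1) over all centers, as in the imprecise Dirichlet model of Walley (1996). In that case
$$M=W_0+\sum_{i=1}^nW_ix_i,\qquad(W_0,\dots,W_n)\sim\mathrm{Dirichlet}(\alpha,1,\dots,1).\tag{2}$$

### 2.2 Safe Specifications

We call a specification *safe* if
$$\mathbb E\left[\frac{\phi(\mu)}{V(X_1,\dots,X_n)}\right]\le1\tag{3}$$
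for every $n\ge1$ and all iid $X_i\in[0,1]$, where $\mu=\mathbb EX_1$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. In other words, the ratio in (3) is an e-value. For $\phi(t)=e^{t/\beta}$, (3) is an exponential stochastic inequality in the sense of Grünwald et al. (2023). Theorem 3.2 will show that (3) is exactly what a certificate needs in order to survive a data-dependent choice of decision at the usual relative entropy price.

The closest earlier result concerns quantiles. Gaffke (2005) conjectured, and Vlassis and Thomas (2026) proved, that for $\alpha=1$ the $(1-\delta)$-quantile of (2) is an upper confidence bound on $\mu$. Ming et al. (2026) established its asymptotic efficiency. For one decision and one sample size, that bound is tighter than the one obtained from (3) by Markov's inequality. However, it only implies that the ratio in (3) exceeds $y$ with probability at most $1/y$. This does not bound the expectation, and it gives no uniformity in $n$. Indeed, we will exhibit a convex $\phi$ for which (3) fails under Gaffke's weights.

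Variance-adaptive PAC-Bayes bounds have been built from other statistics (Tolstikhin and Seldin, 2013; Mhammedi et al., 2019; Jang et al., 2023). Uniformity in $n$ is usually obtained from a forward supermartingale, or from a reverse submartingale and a union bound over epochs (Manole and Ramdas, 2023; Chugg et al., 2023). We also reverse time, but we obtain a reverse *super*martingale. It starts from the full population and covers all sample sizes at once.

## 3 Statistical Properties

For $t>0$, let
$$u_\alpha(t):=\int_1^ts^{-\alpha}\,\mathrm ds$$
be the utility function with constant relative risk aversion $\alpha$. For $\alpha\ge1$ and $k>0$, put
$$\phi_{\alpha,k}(t):=\exp(k\,u_\alpha(t)),\qquad\phi_{\alpha,k}(0):=0.$$
For example, $\phi_{1,k}(t)=t^k$. These functions turn out to be the boundary cases of safety.

**A Leave-One-Out Inequality.** Write $\bar x$ for the average of $x\in[0,1]^n$, and $x_{-i}$ for $x$ with its $i$th entry removed.

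**Lemma 3.1.** *Let $\alpha\ge1$ and $k>0$, and consider the specification $(\phi_{\alpha,k},\alpha,\delta_1)$. For every $x\in[0,1]^n$, we have $V(x)\ge\phi_{\alpha,k}(\bar x)$. If $n\ge2$, then also*
$$\frac1n\sum_{i=1}^n\frac1{V(x_{-i})}\le\frac1{V(x)}.\tag{4}$$

Thus the criterion is at most the harmonic mean of its leave-one-out values. The proof combines two integrations by parts with Prékopa's theorem on log-concave functions. Inequality (4) says that $1/V$ is a supermartingale when observations are discarded in random order.

**Finite-Sample Guarantees.** The lemma gives the sufficiency part of our main result.

**Theorem 3.2.** *Let $\alpha\ge1$. The following are equivalent for a specification $(\phi,\alpha,\nu)$.*

1. *The specification is safe.*
2. *For every $\mu\in[0,1]$, inequality (3) holds for $\mathrm{Bernoulli}(\mu)$ losses at infinitely many $n$.*
3. *For every loss $h$, distribution $p_*$, probability measure $\rho_0$ on $\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
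$$\int\log\frac{\phi(\mathcal R_{p_*}(\theta))}{V_n(\theta)}\,\rho(\mathrm d\theta)\le\mathrm{KL}(\rho\Vert\rho_0)+\log\frac1\delta\tag{5}$$
*simultaneously for all $n\ge1$ and all probability measures $\rho$ on $\Theta$.*
4. *$\nu=\delta_1$, and $\log\phi(t)$ is a convex function of $u_\alpha(t)$ for $t\in(0,1]$.*

Suppose $\phi$ is twice continuously differentiable on $(0,1)$ with $\phi'>0$. Then the convexity in statement 4 means that $t^\alpha\phi'(t)/\phi(t)$ is nondecreasing. This is equivalent to
$$\alpha\ge\alpha_*(\phi):=\sup_{0<t<1}\frac{-t(\log\phi)''(t)}{(\log\phi)'(t)}=\sup_{0<t<1}t\left(\frac{\phi'(t)}{\phi(t)}-\gamma_\phi(t)\right),$$
where $\gamma_\phi=\phi''/\phi'$ is the ambiguity aversion coefficient used by Bariletto and Ho (2024). So, within the range $\alpha\ge1$, the number of worst-case pseudo-observations required is the largest relative Arrow–Pratt coefficient of $\log\phi$. Some values follow.

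| $\phi(t)$ | $e^{t/\beta}$ | $\beta e^{t/\beta}-\beta$ | $t^k$, $k>0$ | $t^2/(1+t)$ |
|---|---|---|---|---|
| $\alpha_*(\phi)$ | $0$ | $1$ | $1$ | $7/6$ |

The second entry is the function that Bariletto and Ho use, and one pseudo-observation makes it safe for every $\beta$. Convexity of $\phi$ is neither necessary nor sufficient. At $\alpha=1$, the concave function $\sqrt t$ is safe and the convex function $t^2/(1+t)$ is not.

**The Threshold $\alpha=1$.** Replacing $\phi$ by a power $\phi^k$ changes the strength of ambiguity aversion but leaves $\alpha_*(\phi)$ unchanged. The next result therefore shows that Theorem 3.2 cannot extend to any smaller $\alpha$.

**Proposition 3.3.** *Let $0<\alpha<1$, and let $\phi$ have a finite positive left derivative at $1$. For every $\nu$ and $n$, and all large $k$, the specification $(\phi^k,\alpha,\nu)$ violates (3) at sample size $n$.*

Together, the two results give a statement for every $\alpha>0$. If $\phi$ is twice continuously differentiable with $\phi'>0$ on $(0,1]$, then all positive powers of $\phi$ are safe if and only if
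$$\nu=\delta_1\qquad\text{and}\qquad\alpha\ge\max\{1,\alpha_*(\phi)\}.$$

**Remark 3.4.** The proof first establishes (3) and (5) for sampling without replacement from an arbitrary finite population, with the population average in place of the true risk. The iid case is obtained as a limit.

## 4 The Exponential Criterion

We now fix $\phi(t)=e^{t/\beta}$, $\alpha=1$ and $\nu=\delta_1$. The certainty equivalent is
$$C(x):=\beta\log\mathsf E\,e^{M/\beta},\qquad C_n(\theta):=\beta\log V_n(\theta).$$
It has the same minimizers as (1) with $\phi(t)=\beta e^{t/\beta}-\beta$. By Theorem 3.2, with probability at least $1-\delta$,
$$\int\mathcal R_{p_*}\,\mathrm d\rho\le\int C_n\,\mathrm d\rho+\beta\left(\mathrm{KL}(\rho\Vert\rho_0)+\log\frac1\delta\right)\quad\text{for all }n\text{ and }\rho.\tag{6}$$
For example, if $\Theta$ is finite, the robust minimizers $\theta_n$ satisfy $\mathcal R_{p_*}(\theta_n)\le C_n(\theta_n)+\beta\log(|\Theta|/\delta)$ for all $n$ at once.

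To study the size of $C$, define, for $z\ge1$ with $z>\max_ix_i$,
$$U_z(x):=z-n\beta-\beta\sum_{i=1}^n\log\frac{z-x_i}{n\beta},\qquad\kappa:=\min\left\{e\sqrt n,\ \frac{n\beta}{(n\beta-1)_+}\right\}.$$
The functions $U_z$ are the dual objectives of DRO with a reverse Kullback–Leibler penalty. The next lemma is a variant of the cumulant bound of Perrault et al. (2024) that separates out the pseudo-observation.

**Lemma 4.1.** *For every such $z$, we have $C(x)\le U_z(x)+\beta\log\kappa$. If $n\beta>1$ and $s^2:=n^{-1}\sum_i(x_i-\bar x)^2$, then*
$$C(x)\le\bar x+\frac{s^2+2\beta}{2(n\beta-1)}.\tag{7}$$

Substituting (7) into (6) gives an empirical Bernstein inequality in terms of the ordinary sample variance. For each fixed $\beta$, it holds for all $\rho$ and all $n>1/\beta$, with no term that pays for uniformity in $n$.

**Asymptotic Exactness.** Fix $\theta$, and let
$$\Delta_\beta:=\sup_{n\ge1}\big(\mathcal R_{p_*}(\theta)-C_n(\theta)\big)$$
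be the largest amount by which the criterion ever understates the risk.

**Theorem 4.2.** *For all $\beta,y>0$, we have $\mathbb P(\Delta_\beta>\beta y)\le e^{-y}$ and $\mathbb E\Delta_\beta\le\beta$. If $h(\theta,\xi)$ has positive variance under $p_*$, then, as $\beta\to0$,*
$$\mathbb P(\Delta_\beta>\beta y)\to e^{-y}\qquad\text{and}\qquad\mathbb E\Delta_\beta/\beta\to1.$$

So $\beta$ can be chosen as a tolerance for optimism, measured in units of loss. In the limit, the guarantee uses its whole error probability under every nondegenerate distribution, although the criterion is never given the variance.

**Finite-Sample Optimality.** Fix $n$ and $\beta$. For a law $q$ on $[0,1]$, write $m(q)$ for its mean and $\mathbb E_q$ for expectation under $n$ iid draws. Call a bounded measurable $U:[0,1]^n\to\mathbb R$ a *$\beta$-certificate* if
$$\mathbb E_q\,e^{(m(q)-U)/\beta}\le1\qquad\text{for all }q.$$
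Any such $U$ could replace $C$ in (6) at sample size $n$. It may depend on the order of the data, and it may be designed with the true distribution in mind.

**Theorem 4.3.** *The function $C$ is a $\beta$-certificate, and the following hold.*

1. *For every $\beta$-certificate $U$ and every law $p$ on $[0,1]$, we have $\mathbb E_p\,e^{(C-U)/\beta}\le\kappa$. Consequently,*
$$\mathbb E_pC-\mathbb E_pU\le\begin{cases}2/n&\text{if }n\beta\ge2,\\ (2+\log n)/n&\text{for every }\beta>0.\end{cases}$$
2. *Let $\beta=1/(2n)$. For every $\beta$-certificate $U$, there are a Bernoulli law $p$ and a $\beta$-certificate $U'$ such that*
$$\mathbb E_pU-\mathbb E_pU'\ge\frac{\log n-8}{8n}.$$

For the usual choice $\beta\asymp n^{-1/2}$, the variance and complexity terms in (6) are of order $n^{-1/2}$. No other certificate can save more than $2/n$ on average. Van Parys et al. (2021) compare predictors under an asymptotic constraint on the error exponent. The comparison here is under an exact moment constraint, holds at each $n$, and does not involve the size of the support of $p$.

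**Remark 4.4.** An informative prior is not safe, but it needs only a small correction. Let $\widetilde C_n$ be the exponential certainty equivalent under any $\alpha>0$ and any $p_0$. For $n\beta>1$,
$$C_n\le\widetilde C_n+\frac\alpha{n+\alpha}+\frac\beta{n\beta-1}.$$
Thus (6), with these two terms added, holds for every DP prior and all $n>1/\beta$.

## 5 Discussion

We have found when the Dirichlet process smooth ambiguity criterion certifies the true risk. The condition ties the concentration of the prior to an Arrow–Pratt coefficient, two quantities that the original model chooses separately. For the exponential criterion, one worst-case pseudo-observation gives a certificate that is valid over all sample sizes and nearly optimal at every distribution.

The results have limitations. Safety depends on the origin of $\phi$, whereas the ranking of decisions does not. For $\alpha<1$, we show that the characterization fails, but we do not classify the individual safe functions. The guarantees concern the exact criterion, so a Monte Carlo approximation needs its own error allowance. Whether (4) has an analogue for hierarchical or Pitman–Yor priors is left open.

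## Appendix A: Technical Proofs

We use the following standard facts.

- *Prékopa (1973).* If $F(a,b)\ge0$ is jointly log-concave, then $a\mapsto\int F(a,b)\,\mathrm db$ is log-concave.
- *Chebyshev's association inequality.* Two bounded nonincreasing functions of the same real random variable have nonnegative covariance.
- *Ville's inequality.* A nonnegative supermartingale with initial value at most $1$ ever exceeds $1/\delta$ with probability at most $\delta$.
- *The Donsker–Varadhan inequality.* For bounded $Z\ge0$, we have $\int\log Z\,\mathrm d\rho\le\mathrm{KL}(\rho\Vert\rho_0)+\log\int Z\,\mathrm d\rho_0$ whenever the divergence is finite. Equality holds when $\mathrm d\rho\propto Z\,\mathrm d\rho_0$.

### Proof of Lemma 3.1

Write $\phi=\phi_{\alpha,k}$. Define it by the same formula on $(0,\infty)$ and by zero elsewhere. It is log-concave on $\mathbb R$, and for $t>0$,
$$\phi'(t)=kt^{-\alpha}\phi(t),\qquad\alpha\phi'(t)+t\phi''(t)=k^2t^{1-2\alpha}\phi(t).\tag{8}$$
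The function $V$ is continuous and positive on $[0,1]^n$, so we may assume that every $x_i>0$. Then $M$ lies in a compact subset of $(0,\infty)$, which justifies the differentiations below.

Set $x_0=1$, $a=n+\alpha-1$, $V=V(x)$, and
$$A=\mathsf E[M\phi'(M)],\qquad B=\mathsf E[(1-M)\phi'(M)],\qquad\ell(y)=aV+(1-y)A-yB.$$
Note that $A,B\ge0$ and $\ell(y)=aV+\mathsf E[(M-y)\phi'(M)]$.

*Step 1: integration by parts.* Write $W_i=G_i/T$, where the $G_i$ are independent gamma variables with shapes $a_0=\alpha$ and $a_1=\dots=a_n=1$, and $T=\sum_iG_i$. The total $T$ is independent of $W$ and has mean $n+\alpha$.

For $f$ smooth on $(0,\infty)$, apply the identity $\mathsf E[(G_i-a_i)F]=\mathsf E[G_i\,\partial_iF]$ to $F=f(M)$. This gives
$$\mathsf E\big[((n+\alpha)W_i-a_i)f(M)\big]=\mathsf E\big[W_i(x_i-M)f'(M)\big].$$
Multiply by $x_i$ and sum over $0\le i\le n$. Since
$$\sum_iW_ix_i(x_i-M)=M(1-M)-\sum_iW_ix_i(1-x_i),$$
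we obtain
$$n\,\mathsf E[(M-\bar x)f(M)]+\sum_{i=1}^nx_i(1-x_i)\,\mathsf E[W_if'(M)]=\mathsf E\big[(1-M)(\alpha f(M)+Mf'(M))\big].\tag{9}$$

Take $f=u_\alpha'$. The right side vanishes and $f'<0$, so $\mathsf E[(M-\bar x)u_\alpha'(M)]\ge0$. Concavity gives $u_\alpha(M)\ge u_\alpha(\bar x)+(M-\bar x)u_\alpha'(M)$, and hence $\mathsf Eu_\alpha(M)\ge u_\alpha(\bar x)$. Jensen's inequality now yields $V\ge\phi(\bar x)$. For the rest of the proof, let $n\ge2$.

*Step 2: deleting an observation.* We claim that
$$aV(x_{-i})=\ell(x_i)\quad(1\le i\le n),\qquad\ell(0)>0,\qquad\ell(1)>0.\tag{10}$$
The identity is one of the classical relations between Dirichlet averages (Carlson, 1977), and we include its proof.

Let $M_{-i}$ be the variable (2) for the sample $x_{-i}$, and put $Y=M_{-i}-x_i$. We can write $M=x_i+SY$, where $S=1-W_i$ is independent of $Y$ and has density $as^{a-1}$ on $(0,1)$. Moreover,
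$$\phi(M_{-i})=\int_0^1\frac{\mathrm d}{\mathrm ds}\big[s^a\phi(x_i+sY)\big]\mathrm ds=\int_0^1as^{a-1}\Big[\phi(x_i+sY)+\frac{sY}a\phi'(x_i+sY)\Big]\mathrm ds.$$
Taking expectations proves the identity.

Clearly $\ell(0)>0$. For $\ell(1)$, split $W_0$ into Dirichlet coordinates with parameters $1$ and $\alpha-1$, omitting the second if $\alpha=1$. Delete the first of these coordinates. The same calculation shows that $\ell(1)/a$ is the expectation of $\phi$ at a positive random variable, so $\ell(1)>0$.

*Step 3: a log-concavity bound.* We claim that
$$\ell(x_i)\,\mathsf E[W_i\phi''(M)]\le(A+B)^2\qquad(1\le i\le n).\tag{11}$$
With $Y$ as in Step 2, define, for $r>0$,
$$L(r,y)=\int_0^r(r-s)s^{a-1}\,\mathsf E\phi(y+sY)\,\mathrm ds.$$
Let $v=(v_j)_{0\le j\le n,\,j\ne i}$ be $s$ times the weight vector of $M_{-i}$. In these coordinates, $L$ is a positive constant times
$$\int_{(0,\infty)^n}\Big(r-\sum_{j\ne i}v_j\Big)_+\,v_0^{\alpha-1}\,\phi\Big(y+\sum_{j\ne i}v_j(x_j-x_i)\Big)\,\mathrm dv.$$
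Since $\alpha\ge1$, each factor is jointly log-concave in $(r,y,v)$. By Prékopa's theorem, $L$ is log-concave.

Near $(1,x_i)$, the function $L$ is positive and twice continuously differentiable. At that point,
$$L_{rr}=V(x_{-i}),\qquad L_{ry}=\frac{A+B}a,\qquad L_{yy}=\frac{\mathsf E[W_i\phi''(M)]}a.$$
Log-concavity gives $\nabla^2L\preceq\nabla L\,\nabla L^\top/L$. The right side has rank at most one, so $\nabla^2L$ is not positive definite. As $L_{rr}>0$, this forces $L_{rr}L_{yy}\le L_{ry}^2$. By (10), this is (11).

*Step 4: combining the bounds.* Take $f=\phi'$ in (9). By (8), its right side is
$$\mathsf E\big[\phi(M)\cdot kM^{1-\alpha}\cdot k(1-M)M^{-\alpha}\big].$$
The functions $kt^{1-\alpha}$ and $k(1-t)t^{-\alpha}$ are nonincreasing on $(0,1]$. Under the law of $M$ tilted by $\phi(M)/V$, their means are $A/V$ and $B/V$. By Chebyshev's association inequality, the last display is therefore at least $AB/V$.

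Put $w=aV$ and $d(y)=\ell(y)-w$. The first term on the left of (9) is $\sum_id(x_i)$. Using (11) for the second term, we get
$$\sum_{i=1}^n\left[d(x_i)+\frac{x_i(1-x_i)(A+B)^2}{\ell(x_i)}\right]\ge\frac{aAB}w.\tag{12}$$
For $d=d(y)$, direct expansion gives
$$d^2+y(1-y)(A+B)^2=d(A-B)+AB,\qquad\ell(0)\ell(1)=w(w+A-B)-AB.$$
Hence
$$d+\frac{y(1-y)(A+B)^2}{\ell(y)}=\frac{d(w+A-B)+AB}{w+d}=\frac{\ell(0)\ell(1)}w\left(1-\frac w{\ell(y)}\right)+\frac{AB}w.$$
Substitute this into (12), and use $w/\ell(x_i)=V/V(x_{-i})$ and $a-n=\alpha-1$. The result is
$$\ell(0)\ell(1)\sum_{i=1}^n\left(1-\frac V{V(x_{-i})}\right)\ge(\alpha-1)AB\ge0.$$
Since $\ell(0)\ell(1)>0$, inequality (4) follows. ∎

### Proof of Theorem 3.2

Write $\log\phi=\Gamma\circ u_\alpha$, where $\Gamma$ is continuous and strictly increasing on $(-\infty,0]$. Statement 1 clearly implies statement 2.

*Statement 4 implies statements 1 and 3.* Fix $N$ and condition on $\xi_1,\dots,\xi_N$. Let $\bar x_N(\theta)$ be the average of their losses. Let $\tau$ be an independent uniform permutation of $\{1,\dots,N\}$, and let $V_n^\tau(\theta)$ be the criterion computed from $\xi_{\tau(1)},\dots,\xi_{\tau(n)}$.

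Suppose first that $0<\bar x_N(\theta)<1$. Let $k=k(\theta)\in(0,\infty)$ be the right derivative of $\Gamma$ at $u_\alpha(\bar x_N(\theta))$. It is measurable in $\theta$ and does not depend on $\tau$. By convexity of $\Gamma$,
$$\frac{\phi(t)}{\phi(\bar x_N(\theta))}\ge\frac{\phi_{\alpha,k}(t)}{\phi_{\alpha,k}(\bar x_N(\theta))}\qquad(0\le t\le1).$$
Let $Z_n(\theta)$ be the ratio $\phi(\bar x_N(\theta))/V_n^\tau(\theta)$ with $\phi$ replaced by $\phi_{\alpha,k}$ in both places. If instead $\bar x_N(\theta)\in\{0,1\}$, set $Z_n(\theta)=1$. In either case,
$$\phi(\bar x_N(\theta))/V_n^\tau(\theta)\le Z_n(\theta).$$

Let $\mathcal G_n$ be generated by $\tau(n+1),\dots,\tau(N)$. By symmetry of the criterion, $Z_n(\theta)$ is $\mathcal G_n$-measurable. Given $\mathcal G_n$, the index $\tau(n)$ is uniform among the $n$ remaining indices. Lemma 3.1 therefore gives
$$Z_N(\theta)\le1,\qquad\mathbb E[Z_{n-1}(\theta)\mid\mathcal G_n]\le Z_n(\theta).$$
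By Tonelli's theorem, $\int Z_n\,\mathrm d\rho_0$, read in the order $n=N,N-1,\dots,1$, is a nonnegative supermartingale with initial value at most $1$.

The permuted sample has the same law as the original one. Thus the variables
$$Y_{n,N}:=\int\frac{\phi(\bar x_N(\theta))}{V_n(\theta)}\,\rho_0(\mathrm d\theta)$$
satisfy $\mathbb EY_{n,N}\le1$. By Ville's inequality, they also satisfy $\mathbb P(\max_{n\le N}Y_{n,N}>1/\delta)\le\delta$.

Now let $N\to\infty$. By the strong law and Fubini's theorem, almost surely $\bar x_N(\theta)\to\mathcal R_{p_*}(\theta)$ for $\rho_0$-almost every $\theta$. Fatou's lemma gives
$$Y_n:=\int\frac{\phi(\mathcal R_{p_*}(\theta))}{V_n(\theta)}\,\rho_0(\mathrm d\theta)\le\liminf_{N\to\infty}Y_{n,N}.$$
A second application gives $\mathbb EY_n\le1$, which is statement 1 when $\Theta$ is a single point.

If $Y_n>1/\delta$ for some $n$, then $Y_{n,N}>1/\delta$ for all large $N$. Hence $\mathbb P(\sup_nY_n>1/\delta)\le\delta$. The integrand of $Y_n$ is bounded, because $V_n\ge V(0,\dots,0)>0$. The Donsker–Varadhan inequality now gives statement 3.

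*Statement 3 implies statement 2.* If $\nu\ne\delta_1$, then $V(1,\dots,1)<\phi(1)$. The constant loss $h=1$ then violates (5) with certainty for $\delta$ close to $1$. So $\nu=\delta_1$, and the ratio in (3) is bounded for each $n$.

Fix $n$ and $\mu>0$, since (3) is trivial for $\mu=0$. Let $\Theta=\{1,\dots,J\}$ with $\rho_0$ uniform. Let $\xi$ have $J$ independent $\mathrm{Bernoulli}(\mu)$ coordinates, and let $h(j,\xi)$ be the $j$th coordinate. The ratios $Z_j=\phi(\mu)/V_n(j)$ are iid. Choosing $\rho(j)\propto Z_j$ in (5) gives
$$\mathbb P\Big(\frac1J\sum_{j=1}^JZ_j>\frac1\delta\Big)\le\delta.$$
If $\mathbb EZ_1>1$, choose $\delta<1$ with $1/\delta<\mathbb EZ_1$. The left side then tends to $1$ as $J\to\infty$, a contradiction.

*Statement 2 implies statement 4.* The case $\mu=1$ forces $\nu=\delta_1$, as above. Suppose that $\Gamma$ is not convex. Then there are $v_1<v_2<0$ such that $\Gamma$ exceeds its chord $\chi$ somewhere in $(v_1,v_2)$. For small $\varepsilon>0$, the function
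$$\Gamma(v)-\chi(v)-\varepsilon(v-v_1)(v_2-v)$$
attains its maximum over $[v_1,v_2]$ at an interior point $v_0$. So there is a quadratic $\Lambda$ with $\Lambda''=-2\varepsilon$, $\Lambda\ge\Gamma$ on $[v_1,v_2]$, and $\Lambda(v_0)=\Gamma(v_0)$.

Let $\mu=u_\alpha^{-1}(v_0)\in(0,1)$. Take a smooth $\zeta:[0,1]\to[0,1]$ that equals $1$ near $\mu$ and has compact support in $u_\alpha^{-1}((v_1,v_2))$. Put
$$g=\zeta\cdot(\Lambda\circ u_\alpha)+(1-\zeta)\log\phi(1).$$
Then $g$ is smooth on $[0,1]$, and $e^g\ge\phi$ with equality at $\mu$. Since $\alpha u_\alpha'(t)+tu_\alpha''(t)=0$,
$$\alpha g'(\mu)+\mu g''(\mu)=-2\varepsilon\mu^{1-2\alpha}<0.\tag{13}$$
Let $f=e^{g-g(\mu)}$ and $T=\mathsf Ef(M)$. Then $\phi(\mu)/V\ge1/T$, and $T\ge\min f>0$.

Take $\mathrm{Bernoulli}(\mu)$ data with sum $S$, and write $\sigma^2=\mu(1-\mu)$. Given the data, $M\sim\mathrm{Beta}(S+\alpha,n-S)$, with $M=1$ if $S=n$. Its mean is $\overline M=(S+\alpha)/(n+\alpha)$ and its variance is $\overline M(1-\overline M)/(n+\alpha+1)$. The binomial and beta moment formulas give
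$$\mathbb E(\overline M-\mu)=\frac{\alpha(1-\mu)}{n+\alpha},\qquad\mathbb E(\overline M-\mu)^2=\frac{\sigma^2}n+O(n^{-2}),$$
$$\mathbb E\mathsf E(M-\mu)^2=\frac{2\sigma^2}n+O(n^{-2}),\qquad\mathbb E\mathsf E(M-\mu)^4=O(n^{-2}).$$
Taylor expansion of $f$ at $\mu$ then yields
$$\mathbb E(T-1)=\frac{\alpha(1-\mu)f'(\mu)+\sigma^2f''(\mu)}n+O(n^{-3/2}),$$
$$\mathbb E(T-1)^2=\frac{\sigma^2f'(\mu)^2}n+O(n^{-3/2}),\qquad\mathbb E|T-1|^3=O(n^{-3/2}).$$
Now use the identity $1/T=1-(T-1)+(T-1)^2-(T-1)^3/T$. At $\mu$, we have $f'=g'$ and $f''-(f')^2=g''$, so
$$\mathbb E\frac1T=1-\frac{1-\mu}n\big(\alpha g'(\mu)+\mu g''(\mu)\big)+O(n^{-3/2}).$$
By (13), this exceeds $1$ for all large $n$, contradicting statement 2. ∎

### Proof of Proposition 3.3

If $\nu\ne\delta_1$, the constant loss $1$ violates (3). So assume $\nu=\delta_1$. Rescale so that $\phi(1)=1$, and put $b=\phi'(1)$ and $a=n+\alpha-1$. Then $0<a<n$.

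Fix $c>0$ and take Bernoulli losses with $\mu=1-c/(kb)$. As $k\to\infty$, we have $\phi(\mu)^k\to e^{-c}$. A sample with no zero has probability tending to $1$, and its criterion is $1$. A sample with exactly one zero has probability asymptotic to $nc/(kb)$, and its criterion is
$$\int_0^1a(1-w)^{a-1}\phi(1-w)^k\,\mathrm dw\sim\frac a{kb}.$$
To verify this, choose $w_0\le1/2$ such that $\phi(1-w)\le e^{-bw/2}$ on $[0,w_0]$. On that interval, substitute $w=s/k$ and use dominated convergence. The rest of the integral is at most $\phi(1-w_0)^k$, which is exponentially small.

The limit inferior of the expectation in (3) is therefore at least $e^{-c}(1+nc/a)$. Since $n/a>1$, this exceeds $1$ for small $c$. ∎

### Proof of Lemma 4.1 and Remark 4.4

Let $\eta=1/(n\beta)$, so that
$$e^{U_z(x)/\beta}=e^{z/\beta-n}\prod_{i=1}^n\frac1{\eta(z-x_i)}.\tag{14}$$
The vector $(W_1,\dots,W_n)$ has density $n!$ on the simplex. Since $z\ge1$, we have $z-M\ge\sum_{i\ge1}W_i(z-x_i)$. Enlarging the simplex to the positive orthant gives
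$$\mathsf Ee^{M/\beta}\le n!\,e^{z/\beta}\prod_{i=1}^n\frac\beta{z-x_i}=\frac{n!\,e^n}{n^n}\,e^{U_z/\beta}\le e\sqrt n\,e^{U_z/\beta}.$$

Now suppose $\eta<1$. Write $M=W_0+(1-W_0)M'$, where $M'$ is a $\mathrm{Dirichlet}(1,\dots,1)$ average of $x_1,\dots,x_n$, independent of $W_0$. We have $M\le W_0+M'$, and $W_0$ exceeds $w$ with probability $(1-w)_+^n\le e^{-nw}$. Hence
$$\mathsf Ee^{M/\beta}\le(1-\eta)^{-1}\,\mathsf Ee^{M'/\beta}.\tag{15}$$
The inequality $ye^{1-y}\le1$, with $y=\eta(z-M')$, gives
$$e^{M'/\beta}\le e^{z/\beta-n}\big(\eta(z-M')\big)^{-n}.$$
The identity of Cifarelli and Regazzini (1990) states that $\mathsf E(z-M')^{-n}=\prod_i(z-x_i)^{-1}$. So $\mathsf Ee^{M'/\beta}\le e^{U_z/\beta}$. Together with (15), this completes the proof of the first claim.

For (7), choose $z=\bar x+n\beta$. Then
$$U_z=\bar x-\beta\sum_i\log\big(1-\eta(x_i-\bar x)\big).$$
Apply $-\log(1-y)\le y+y^2/(2(1-\eta))$ for $|y|\le\eta$, and $\log\kappa\le\eta/(1-\eta)$.

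For Remark 4.4, the posterior mean functional under a general prior can be written $DM_0+(1-D)M'$. Here $M_0\in[0,1]$, and $D\sim\mathrm{Beta}(\alpha,n)$ is independent of $M'$. This variable is at least $M'-D$. Jensen's inequality gives $\widetilde C_n\ge\beta\log\mathsf Ee^{M'/\beta}-\alpha/(n+\alpha)$, and the claim follows from (15). ∎

### Proof of Theorem 4.2

The tail bound is (6) for a single decision, with $\delta=e^{-y}$. By (7) and the strong law, $\Delta_\beta\ge0$ almost surely. Integrating the tail gives $\mathbb E\Delta_\beta\le\beta$.

Let the losses $X_i$ have mean $\mu$ and variance $\sigma^2>0$. Write $S_n=\sum_{i\le n}(\mu-X_i)$, and let $s_n^2$ be the sample variance. For $n\beta>1$, inequality (7) gives
$$\frac{\Delta_\beta}\beta\ge\frac{\beta S_n}{n\beta^2}-\frac{s_n^2+2\beta}{2(n\beta^2-\beta)}.$$
Take $n=\lfloor t/\beta^2\rfloor$, with $t$ in a compact interval $I\subset(0,\infty)$. We have $s_n^2\to\sigma^2$ almost surely. By Donsker's theorem, the supremum of the right side over $t\in I$ converges in law to $\sup_{t\in I}(\sigma\mathbb B_t-\sigma^2/2)/t$, where $\mathbb B$ is a standard Brownian motion.

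Let $I$ increase to $(0,\infty)$. The process $\widetilde{\mathbb B}_r=r\mathbb B_{1/r}$ is again a Brownian motion, so
$$\liminf_{\beta\to0}\mathbb P(\Delta_\beta>\beta y)\ge\mathbb P\Big(\sup_{r>0}\big(\sigma\widetilde{\mathbb B}_r-\sigma^2r/2\big)>y\Big)=e^{-y}.$$
This matches the upper bound. Dominated convergence of the tails gives the limit of the mean. ∎

### Proof of Theorem 4.3

That $C$ is a $\beta$-certificate is statement 1 of Theorem 3.2.

*Part 1.* We change measure to a reverse information projection of the form found by Honda and Takemura (2010). The comparison through an expected ratio follows the idea of the numeraire e-variable (Larsson et al., 2025).

Let $\eta=1/(n\beta)$ and
$$c(z)=\int\frac{p(\mathrm dx)}{\eta(z-x)}.$$
This function is continuous on $(1,\infty)$ and tends to $0$ at infinity. It increases to $c(1)\in(0,\infty]$ as $z\downarrow1$. If $c(1)\le1$, take $z=1$, in which case $p(\{1\})=0$. Otherwise, take $z>1$ with $c(z)=1$. In both cases,
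$$q(\mathrm dx)=\frac{p(\mathrm dx)}{\eta(z-x)}+(1-c(z))\,\delta_1(\mathrm dx)$$
is a probability measure, and $z-m(q)=1/\eta$. Thus $m(q)/\beta=z/\beta-n$.

Dropping the added atom, and using (14) and Lemma 4.1, we obtain
$$1\ge\mathbb E_q\,e^{(m(q)-U)/\beta}\ge\mathbb E_p\,e^{(U_z-U)/\beta}\ge\kappa^{-1}\,\mathbb E_p\,e^{(C-U)/\beta}.$$
By Jensen's inequality, $\mathbb E_p(C-U)\le\beta\log\kappa$. If $n\beta\ge2$, this is at most $\beta/(n\beta-1)\le2/n$. Otherwise it is at most $\beta(1+\frac12\log n)\le(2+\log n)/n$.

*Part 2.* We use the mutual information bound on coding redundancy (see Clarke and Barron, 1990). Here $\eta=2$.

For $z>1$, the function $U_z$ is a $\beta$-certificate. Indeed, (14) gives $\mathbb E_qe^{(m(q)-U_z)/\beta}=(ye^{1-y})^n\le1$ with $y=\eta(z-m(q))$.

Write $\mathbb E_\varepsilon$ for expectation under $\mathrm{Bernoulli}(\varepsilon)$ sampling, and $H(\varepsilon)$ for the binary entropy in nats. Since $\log\frac{1+\varepsilon}{1-\varepsilon}\ge2\varepsilon$,
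$$\begin{aligned}\frac{\mathbb E_\varepsilon U_{1+\varepsilon}}\beta&=n(1-\log2)+nH(\varepsilon)+n\Big(2\varepsilon-(1-\varepsilon)\log\frac{1+\varepsilon}{1-\varepsilon}\Big)\\&\le n(1-\log2)+nH(\varepsilon)+2n\varepsilon^2.\end{aligned}$$

Now let $U$ be any $\beta$-certificate. Its defining inequality at $\mathrm{Bernoulli}(1/2)$ says that the weights $F(x)=2^{-n}e^{n-U(x)/\beta}$ sum to at most $1$ over $\{0,1\}^n$. Moreover,
$$\frac{\mathbb E_\varepsilon U}\beta=n(1-\log2)-\mathbb E_\varepsilon\log F(X),\qquad X=(X_1,\dots,X_n).$$

Draw $\varepsilon$ uniformly from $(0,n^{-1/2})$. By Gibbs' inequality, $-\mathbb E\log F(X)$ is at least the entropy of $X$. Also, $n\,\mathbb EH(\varepsilon)$ is the conditional entropy of $X$ given $\varepsilon$, and $2n\,\mathbb E\varepsilon^2=2/3$. The average over $\varepsilon$ of $\mathbb E_\varepsilon(U-U_{1+\varepsilon})/\beta$ is therefore at least $I(\varepsilon;X)-2/3$, where $I$ denotes mutual information.

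The sample mean estimates $\varepsilon$ with mean squared error at most $n^{-3/2}/2$. Since the Gaussian law maximizes differential entropy for a given second moment,
$$I(\varepsilon;X)\ge\log n^{-1/2}-\tfrac12\log\big(\pi e\,n^{-3/2}\big)=\tfrac14\log n-\tfrac12\log(\pi e).$$
Finally, $\frac12\log(\pi e)+\frac23<2$. Hence some $\varepsilon$ satisfies
$$\mathbb E_\varepsilon(U-U_{1+\varepsilon})\ge\beta\big(\tfrac14\log n-2\big)=\frac{\log n-8}{8n}.\qquad∎$$
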